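# On Learning from Ambiguous Positive Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multiple-instance learning, a bag of $r$ independent instances is labeled positive if it contains a positive instance. The known efficient algorithms compare the sample with its negative bags, the only bags whose instance labels are known. We ask what can be learned when no negative bag is ever reported.

For every $r\ge2$ we show that $d$-dimensional axis-parallel rectangles can be learned in polynomial time, under any distribution, from $\tilde O(d^{4/3}r^2/\epsilon^2)$ positive bags and no other data. Efficient statistical query algorithms need a sample size of $\tilde\Omega(dr^2/\epsilon^2)$, so they cannot improve the exponents of $r$ and $\epsilon$. With negative bags, a linear dependence on $r$ suffices. We also show that every class that is efficiently learnable from statistical queries is efficiently learnable from positive bags. This fails for $r=1$, so ambiguity can make learning possible.

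**Keywords:** computational learning theory, multiple instance problem, positive examples, axis-parallel rectangles, statistical queries.

## 1 Introduction and statement of results

### 1.1 The multiple-instance model

Let $D$ be an unknown distribution on a domain $X$, and let $C\subseteq X$ be an unknown concept from a class $\mathcal C$. A *bag* is an $r$-tuple drawn from $D^r$. It *hits* a set $h$ if one of its instances lies in $h$, and otherwise it *misses* $h$. A bag is positive if it hits $C$. The error of a hypothesis $h\subseteq X$ is the probability that a bag hits exactly one of $h$ and $C$.

The problem comes from drug design [Dietterich et al., 1997], where a bag lists the shapes of a molecule and $C$ is a rectangle. We consider rectangles $\{x\in\mathbf R^d: x_i\le b_i \text{ for all } i\}$. Two-sided rectangles reduce to these by the map $x\mapsto(x,-x)$. We make the usual measurability assumptions and count real arithmetic at unit cost.

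### 1.2 Positive bags only

Suppose that only the active molecules are reported. The learner is still required to classify both active and inactive ones.

**Definition 1.1** *Let $Q$ be $D^r$ conditioned on hitting $C$. An algorithm learns $\mathcal C$ from $m$ positive bags, with accuracy $\epsilon$ and confidence $\delta$, if the following holds for all $D$ and all $C\in\mathcal C$ with $D(C)>0$. Given $m$ independent bags from $Q$, with probability at least $1-\delta$ it outputs a hypothesis whose error under $D^r$ is at most $\epsilon$.*

The learner receives no unlabeled sample from $D$ and is not told $D(C)$.

For $r=1$ this is learning from positive examples, which is very restrictive [Natarajan, 1987, Shvaytser, 1990]. Even halfplanes cannot be learned. Take many points on a circle, give a random one of them probability $1/2$, spread the rest uniformly, and let $C$ exclude just the heavy point. A small sample does not distinguish this point from the unseen positive points.

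Rectangles can be learned for $r=1$ by taking the smallest rectangle containing the sample. For $r\ge2$ this rule fails, since positive bags contain negative instances.

### 1.3 Previous and new results

Polynomial-time algorithms for rectangles from bags of both labels were given by [Auer et al., 1998] and [Blum and Kalai, 1998]. The best published bound that we know is the following.

**Theorem 1.2 ([Auer, 2000])** *Rectangles in $\mathbf R^d$ can be learned in polynomial time from $O\big(\frac{d^2r}{\epsilon^2}\log\frac d\delta\big)$ labeled bags.*

Auer's algorithm estimates $D\{x\in C:x_i>t\}$ by subtracting the contribution of the negative instances from $D\{x:x_i>t\}$. It reads both their distribution and their total weight from the negative bags.

Tuples that contain a positive instance are also studied by [Huang et al., 2025], who use an additional unlabeled sample and the value of $D(C)$. The positive-only learners of [Lee et al., 2026] need a reference distribution with respect to which $D$ is smooth. Their efficient versions also need low-degree polynomial approximations of the concepts. We know of no earlier efficient algorithm in the model of Definition 1.1 for $r\ge2$.

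Throughout, $r\ge2$, $0<\epsilon,\delta<1/2$, and $L=\ln\frac{dr}{\epsilon\delta}$. Our main result is the following.

**Theorem 1.3** *Rectangles in $\mathbf R^d$ can be learned in polynomial time from*
$$m=O\left(\frac{d^{4/3}r^2}{\epsilon^2}L^4\right)$$
*positive bags. The hypothesis is a rectangle, possibly empty or all of $\mathbf R^d$.*

For $r\ll d^{2/3}/L^4$ this is smaller than the bound of Theorem 1.2, although no negative bags are used. The method also applies to other classes.

**Theorem 1.4** *(a) If $\mathcal C$ is learnable in polynomial time from statistical queries under every distribution, in the sense of [Kearns, 1998], then it is learnable in polynomial time from positive bags.*

*(b) Without a bound on the running time, a class of VC-dimension $v$ is learnable from $O\big(\frac1\epsilon(v\log\frac r\epsilon+\log\frac1\delta)\big)$ positive bags.*

Part (a) covers halfspaces over instances of polynomial bit length [Blum et al., 1998], decision lists [Kearns, 1998], and decision trees of constant rank [Blum, 1992]. Part (b) has the logarithmic dependence on $r$ that is known for labeled bags [Sabato and Tishby, 2012].

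Thus the factor $r^2/\epsilon^2$ in Theorem 1.3 has no statistical cause. We show that it has a computational one. The oracle $\mathrm{VSTAT}(n)$ of [Feldman et al., 2017] models estimation from $n$ bags. Given $\psi:X^r\to[0,1]$ with mean $a$ under $Q$, it returns $a$ up to an error of $\max\{1/n,\sqrt{a(1-a)/n}\}$.

**Theorem 1.5** *There is a constant $c>0$ with the following property. Let $\epsilon\le1/34$, $\ell=\ln(1/\epsilon)$ and $r\ge32\ell^2$. Let $t\ge1$ be an integer with $t\ln r\le\lfloor\sqrt d\rfloor$, and let*
$$\frac1\epsilon\le n\le\frac{c\,d\,r^2}{\epsilon^2\,t^2\,\ell^4\ln^2r}.$$
*An algorithm that learns rectangles with accuracy $\epsilon$ and success probability $1/2$ from $\mathrm{VSTAT}(n)$ for $Q$ makes at least $2^t/(32n)-1$ queries. This holds even for distributions on $\{0,1\}^d$ and arbitrary hypotheses.*

For $t=\lceil\ln^2(dr/\epsilon)\rceil$ this gives superpolynomially many queries at $n=\tilde\Omega(dr^2/\epsilon^2)$.

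**Remark 1.6** Several of our ideas have precedents. Turning one weak predictor into a source of noisy labels is the idea of co-training [Blum and Mitchell, 1998], and [Balcan and Blum, 2010] try many such predictors and validate the results without labels. A rank-one covariance is used in place of labels by [Parisi et al., 2014]. Our selection rule adapts the rule of [Liu et al., 2002] for positive and unlabeled data.

## 2 An algorithm for learning rectangles from positive bags

### 2.1 Basic idea

If one instance of a positive bag is positive, it accounts for the label, and the others become less likely to be positive. We use this negative correlation in place of the negative bags.

We identify sets with their indicator functions and write $Df$ for the mean of $f$ under $D$. Let
$$\mu=D(C),\qquad p=1-\mu,\qquad q=p^r,$$
and let $D^+$ and $D^-$ be $D$ conditioned on $C$ and on its complement. For $1\le j<r$, the first $j$ instances of a positive bag have, with respect to $D^j$, the density
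$$\frac1{1-q}\ \text{ if they hit } C,\qquad \frac{1-p^{r-j}}{1-q}\in\Big[\frac{r-j}r,1\Big]\ \text{ otherwise.}\tag{1}$$

Let $P$ be the distribution of a single instance of a positive bag, and put $\theta=P(C)$ and $w=1-\theta$. By (1),
$$P=\theta D^++wD^-,\qquad \theta=\frac\mu{1-q}\ge\frac1r,\qquad \frac p2\le w\le p .$$
Let $\sigma_f^2$ be the variance of $f$ under $P$, and define
$$\Delta(f)=Pf-D^+f,\qquad \kappa=q\theta^2/w^2 .$$
Note that $\Delta(A)=P(A)$ if $A$ is disjoint from $C$.

**Lemma 2.1** *Let $q>0$, $\phi=(\theta-1_C)/w$ and $c_j=(q^j-q)/(1-q)$. Then*
$$\frac{dQ}{dP^r}(x^1,\dots,x^r)=\sum_{J\subseteq\{1,\dots,r\}}c_{|J|}\prod_{j\in J}\phi(x^j)\le e,\tag{2}$$
*and for bounded $f$ and $g$,*
$$\mathrm{Cov}_Q\big(f(x^1),g(x^2)\big)=-\kappa\,\Delta(f)\Delta(g).\tag{3}$$

**Proof.** Checking on $C$ and on its complement gives $dD/dP=1+q\phi$ and $dD^-/dP=1+\phi$. The expansion follows from $Q=(D^r-q(D^-)^r)/(1-q)$. On a bag with $j\ge1$ positive instances, the density equals $(1-q)^{j-1}(p/w)^{r-j}$. By (1) this is at most $(\frac r{r-1})^{r-1}\le e$.

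Since $P\phi=0$, $c_0=1$, $c_1=0$ and $c_2=-q$, the first two instances have density $1-q\phi(x^1)\phi(x^2)$ with respect to $P^2$. Now (3) follows from $P(f\phi)=\theta\Delta(f)/w$. □

Suppose that we have one function $f$ with $\Delta(f)\ne0$. Then for every $g$,
$$D^+g=Pg+\lambda\,\mathrm{Cov}_Q\big(f(x^1),g(x^2)\big),\qquad \lambda=\frac1{\kappa\Delta(f)}.\tag{4}$$
Everything on the right can be estimated from positive bags, except for the single number $\lambda$. We will therefore calculate a suitable $f$, try all values of $\lambda$ on a grid, calculate a rectangle for each value, and select one of the rectangles. We treat the selection first.

### 2.2 Selecting a hypothesis

Define
$$\mathrm{fn}(h)=Q\{\text{miss } h\},\qquad \mathrm{fp}(h)=D^r\{\text{hit } h,\text{ miss } C\}.$$
The error of $h$ is $(1-q)\,\mathrm{fn}(h)+\mathrm{fp}(h)$. Put $\eta=10^{-5}\epsilon$, and call $h$ *good* if $\mathrm{fn}(h)\le\eta$ and $\mathrm{fp}(h)\le\eta$.

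Let $r_1=\lfloor r/2\rfloor$ and $r_2=r-r_1$. A *spliced bag* consists of the first $r_1$ instances of one positive bag and the first $r_2$ instances of another. Given a class $\mathcal H$, a sample of $m$ positive bags and a sample of $m$ spliced bags, we use the following rule.

1. If $r=2$ and some $h\in\mathcal H$ contains exactly one instance from all but a fraction $700\eta$ of the positive bags, output $\emptyset$.
2. Otherwise consider the $h\in\mathcal H$ that are missed by at most a fraction $3\eta$ of the positive bags. Among them, output one that is missed by the most spliced bags.

Step 1 is needed because, for $r=2$ and tiny $\mu$, the data hardly distinguish $C$ from its complement.

**Lemma 2.2** *Suppose that $\mathcal H$ has VC-dimension at most $v$ and contains a good hypothesis $h^*$. For a suitable $m=O\big(\frac1\eta(v\log\frac r\eta+\log\frac1\delta)\big)$, with probability at least $1-\delta$ the output has error at most $\epsilon$.*

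**Proof.** Let $R$ be the distribution of a spliced bag, and put
$$G(h)=R\{\text{miss }h\},\quad R_+(h)=R\{\text{hit }C,\text{ miss }h\},\quad R_-(h)=R\{\text{miss }C,\text{ hit }h\}.$$
Hats denote empirical frequencies. If a family of events has growth function $\Pi$ and $\eta m\ge4\ln(8\Pi(2m)/\delta')$, then with probability $1-\delta'$ all its probabilities $y$ satisfy
$$y\le2\hat y+\eta,\qquad \hat y\le2y+\eta\tag{5}$$
[Boucheron et al., 2005, Theorem 5.1]. With $C$ fixed, each event used below is determined by the values of $h$ on the instances of the bag. Hence $\Pi(2m)\le(2erm/v)^v$ by Sauer's lemma, and we may assume (5) for all these events.

Suppose that step 1 applies to $h$, and let $a=D(C\setminus h)$. By (5),
$$1401\eta\ge\frac{a^2+(\mu-a)^2}{1-q}\ge\frac{\mu^2}{2(1-q)}\ge\frac{1-q}8 .$$
So the error $1-q$ of $\emptyset$ is at most $\epsilon$.

Now let $h$ be the output of step 2. By (5), $h^*$ is among the hypotheses considered, and $\mathrm{fn}(h)\le7\eta$. By (1), the density $dR/dD^r$ is at most $(1-q)^{-2}$, and on negative bags it lies in $[2/9,1]$. Hence $\hat R_-(h^*)\le3\eta$. From $\hat G(h)\ge\hat G(h^*)$ we get $\hat R_-(h)\le\hat R_+(h)+3\eta$, and therefore
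$$\mathrm{fp}(h)\le\tfrac92R_-(h)\le\tfrac92\big(4R_+(h)+9\eta\big).$$
It thus suffices to prove $R_+(h)\le640\,\mathrm{fn}(h)$. For $q\le1/2$ this follows from $R_+(h)\le\mathrm{fn}(h)/(1-q)$.

Let $q>1/2$, $a=D(C\setminus h)$ and $z=D(X\setminus h)$. Since $z-a\le z(1-a)$, for $1\le j<r$ we have
$$z^j-(z-a)^j=a\sum_{i<j}z^{j-1-i}(z-a)^i\le z^{j-1}\big(1-(1-a)^j\big)\le z^{j-1}(1-q).$$
So by (1), the first $j$ instances of a positive bag miss $h$ with probability at most $2z^{j-1}$. This gives $G(h)\le4z^{r-2}$. Distinguishing which part of the spliced bag hits $C$, it also gives
$$z\,R_+(h)\le\sum_{i=1,2}\frac{z^{r_i}-(z-a)^{r_i}}{1-q}\cdot2z^{r-r_i}\le4\,\frac{z^r-(z-a)^r}{1-q}=4\,\mathrm{fn}(h).$$

It remains to show $z\ge1/160$. We have $G(C)\ge1/9$ and $\hat G(h)\ge\hat G(C)-3\eta$, so (5) gives $G(h)\ge1/40$. For $r\ge3$ the claim follows from $G(h)\le4z$.

For $r=2$, suppose that $z<1/160$. Since $\sqrt{G(h)}=P(X\setminus h)\le z+a/(1-q)$, we get $a\ge(1-q)/7$. Then $7\eta\ge\mathrm{fn}(h)\ge a^2/(1-q)$ gives $1-q\le343\eta$. The probability that a positive bag does not have exactly one instance in $h^*$ is then at most
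$$\mathrm{fn}(h^*)+\frac{\mu^2}{1-q}+D^-(h^*)\le\eta+343\eta+2\eta,$$
where we used $\mu\le1-q$ and $qD^-(h^*)\le\mathrm{fp}(h^*)$. By (5), step 1 would have applied, a contradiction. □

It remains to calculate a list of hypotheses that contains a good one. If $q\le\eta$ then $X$ is good, and we always put $X$ on the list. For the rest of Section 2 we may thus assume $q>\eta$, so that
$$w\ge\frac q2\ge\frac\eta2,\qquad \frac\eta{r^2w^2}\le\kappa\le\frac4{\eta^2}.\tag{6}$$

### 2.3 Estimating the covariance

For two independent positive bags $(x^j)$ and $(y^j)$, let
$$Z(f,g)=-\frac1{2r(r-1)}\sum_{i\ne j}\big(f(x^i)-f(y^i)\big)\big(g(x^j)-g(y^j)\big).$$

**Lemma 2.3** *We have $\mathbf EZ(f,g)=\kappa\Delta(f)\Delta(g)$ and $\mathbf EZ(f,g)^2\le30\sigma_f^2\sigma_g^2/r^2$. If $F=(f_1,\dots,f_d)$ has covariance matrix $\Sigma$ under $P$, then the symmetric matrix $Z=(Z(f_i,f_j))_{i,j}$ satisfies, in the operator norm,*
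$$\|\mathbf EZ^2\|\le30\,\mathrm{tr}(\Sigma)\,\|\Sigma\|/r^2 .$$

**Proof.** The mean is given by (3). Squares are nonnegative, or positive semidefinite in the matrix case. By (2), we may therefore bound the second moments as if all $2r$ instances were drawn independently from $P$, at the cost of a factor $e^2$.

The differences are then independent and centered, so the term $(i,j)$ is correlated only with itself and with $(j,i)$. In the scalar case the sum has second moment at most $8r(r-1)\sigma_f^2\sigma_g^2$. In the matrix case its expected square is $4r(r-1)(\mathrm{tr}(\Sigma)\Sigma+\Sigma^2)$. Finally, $2e^2/(r(r-1))\le30/r^2$. □

The next lemma is standard; see [Minsker, 2018] for the matrix case.

**Lemma 2.4** *The mean of a real random variable of variance $V$ can be estimated within $2\sqrt{V/n}$, with probability $1-\delta'$, from $O(n\log\frac1{\delta'})$ copies. For a symmetric $d\times d$ random matrix $Z$ with a known bound $\|\mathbf EZ^2\|\le V$, the same holds in the operator norm with $O(n\log\frac d{\delta'})$ copies.*

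**Proof.** In the scalar case take the median of means of $n$ copies each. In the matrix case clip the eigenvalues of each copy to $[-B,B]$, where $B=\sqrt{Vn}$, and average. Clipping changes a number $y$ by at most $y^2/B$, so the bias has norm at most $V/B=\sqrt{V/n}$. The matrix Bernstein inequality [Tropp, 2012] bounds the deviation by the same amount. □

A *batch of size $N$* consists of $O(Nr^2L/\eta^2)$ fresh positive bags. Apply the two lemmas with $n=\lceil120Nr^2/\eta^2\rceil$ and use (6). For polynomially many functions fixed in advance, a batch then gives estimates
$$\text{of } Pg\text{ within }\frac{\sigma_g}{\sqrt N},\qquad\text{of }\kappa\Delta(f)\Delta(g)\text{ within }\frac{\kappa w^2\sigma_f\sigma_g}{\sqrt N}.\tag{7}$$
In the matrix case, $\sigma_f\sigma_g$ is replaced by a known upper bound on $\sqrt{\mathrm{tr}(\Sigma)\|\Sigma\|}$.

To *guess* a quantity means to continue with each of polynomially many possible values. We analyze only the run in which all guesses are right, and assume that its estimates are as accurate as stated. Section 2.6 justifies this.

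### 2.4 Calculating a witness

Now let $C$ be a rectangle. Draw $O(drL/\eta)$ instances from $P$. Their $i$-th coordinates, together with $\pm\infty$, form the $i$-th *grid*. By the usual $\epsilon$-net bound for intervals, we may assume that each open gap of each grid has $P$-probability at most $\eta/(8rd)$.

A *slab* is a set $S_{i,t}=\{x:x_i\ge t\}$, where $t>-\infty$ is in the $i$-th grid. Let $T_i$ be the slab whose threshold is the least grid value above $b_i$. The $T_i$ are disjoint from $C$, and by (6),
$$P\Big(\bigcup_iT_i\Big)\ge w-\frac\eta{8r}\ge\frac{3w}4.\tag{8}$$

Call $f$ a *$K$-witness* if
$$w^2\sigma_f^2\le K\Delta(f)^2$$
and both $|\Delta(f)|$ and $1/|\Delta(f)|$ are bounded by a fixed polynomial in $d,r,1/\eta$. By (8), some $T_i$ is an $O(d)$-witness, and guessing it would give Theorem 1.3 with $d^2$ in place of $d^{4/3}$. To do better, we collect heavy slabs greedily and treat light slabs by a spectral method.

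Let $\rho=d^{-2/3}$. Call a set $Y$ *saturated* if $P(T_i\setminus Y)<\rho$ for all $i$.

**Lemma 2.5** *From batches of total size $O(d^{4/3}L)$ we can calculate a union $Y$ of slabs that is either a $16d^{1/3}$-witness, or is saturated and satisfies $P(Y)\le w/4$.*

**Proof.** Guess whether $\emptyset$ is saturated, and if so take $Y=\emptyset$. Otherwise guess a slab $Y_1=T_i$ with $P(T_i)\ge\rho$. We construct sets $Y_j$, for $j\le J=\lceil d^{1/3}\rceil$, such that
$$\Delta(Y_j)\ge P(Y_j)/2,\qquad P(Y_j)\ge j\rho/4 .\tag{9}$$

Suppose that $j<J$ and that $Y_j$ is not saturated. Use a batch of size $6400/(j\rho^2)$. For every set $A=S_{i,t}\setminus Y_j$, calculate an estimate $\hat P(A)$ of $P(A)$ and an estimate $\hat Z(A)$ of $\kappa\Delta(Y_j)\Delta(A)$. By (7), (9) and $j\rho\le1$, both
$$|\hat P(A)-P(A)|\qquad\text{and}\qquad\Big|\frac{\hat Z(A)}{\kappa\Delta(Y_j)}-\Delta(A)\Big|$$
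are at most $\sqrt{\rho P(A)}/20$.

Among the sets with $\hat P(A)\ge\rho/2$, choose one that maximizes $\hat Z(A)/\hat P(A)$. All these sets have $P(A)\ge\rho/4$, so their errors are at most $P(A)/10$. One of them is of the form $T_i\setminus Y_j$ and has $\Delta(A)=P(A)$. The chosen set therefore satisfies
$$\Delta(A)\ge\Big(\frac{0.9}{1.1}\cdot0.9-0.1\Big)P(A)\ge\frac{P(A)}2 .$$
Thus $Y_{j+1}=Y_j\cup A$ satisfies (9).

Guess the first $j$ for which $Y_j$ is saturated or $j=J$, and let $Y=Y_j$. By (9), $\sigma_Y^2/\Delta(Y)^2\le4/P(Y)$. Hence $Y$ is a $16d^{1/3}$-witness if $j=J$ or $P(Y)>w/4$. □

**Lemma 2.6** *Given a saturated set $Y$ with $P(Y)\le w/4$, we can calculate an $O(d^{1/3}L)$-witness from batches of total size $O(d^{4/3}L^2)$.*

**Proof.** Let $a_0=\eta/(32d)$. By the Chernoff bound, $O(dL/\eta)$ fresh instances give frequencies $\hat P(A)$, for polynomially many sets $A$, such that $P(A)$ and $\hat P(A)$ are within a factor 2 whenever one of them is at least $a_0$. We use this twice.

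*Limiting the overlap.* Let $B_i$ be the largest set $S_{i,t}\setminus Y$ with frequency at most $2\rho$. Then $T_i\setminus Y\subseteq B_i$ and $P(B_i)\le4\rho$. Guess
$$s=\lceil16\rho d/w\rceil\le17d^{1/3}/w .$$
Let $W$ consist of the points outside $Y$ that lie in at most $s$ of the $B_i$. By Markov's inequality, the points in more than $s$ of them have probability at most $w/4$. With (8) this gives $\sum_iP(T_i\cap W)\ge w/4$.

*Equalizing the probabilities.* Now take frequencies of the sets $S_{i,t}\cap B_i\cap W$, which include the sets $T_i\cap W$. Those $T_i\cap W$ with frequency below $a_0$ contribute at most $2a_0d\le w/8$ to the sum above. The other frequencies fall into $O(L)$ ranges $[a,2a)$ with $a=2^ja_0$. So we can guess a range for which
$$I=\{i:\hat P(T_i\cap W)\in[a,2a)\}\quad\text{satisfies}\quad|I|\,a=\Omega(w/L).$$
Let $A_i$ be the smallest set $S_{i,t}\cap B_i\cap W$ with frequency in $[a,2a)$, or $\emptyset$ if there is none. Then $P(A_i)\le4a$ for all $i$. For $i\in I$ we have $A_i\subseteq T_i$, and so $\Delta(A_i)=P(A_i)\ge a/2$. The vector $\boldsymbol\Delta=(\Delta(A_i))_{i\le d}$ thus satisfies
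$$\|\boldsymbol\Delta\|^2\ge|I|a^2/4=\Omega(aw/L).$$

*The spectral step.* The covariance matrix $\Sigma$ of $(A_1,\dots,A_d)$ has trace at most $4ad$. In the semidefinite order it is bounded by the matrix $(P(A_i\cap A_j))_{i,j}$, whose row sums are at most $4as$. Hence $\|\Sigma\|\le4as$. By (7), a batch of size $N$ gives a symmetric matrix $M$ with
$$\|M/\kappa-\boldsymbol\Delta\boldsymbol\Delta^{\top}\|\le4aw^2\sqrt{ds/N}.$$
For a suitable $N=O(d^{4/3}L^2)$ this is at most $\|\boldsymbol\Delta\|^2/4$.

Let $u$ be a unit eigenvector for the largest eigenvalue of $M$. Then $u^\top Mu/\kappa\ge\frac34\|\boldsymbol\Delta\|^2$, and so $(u\cdot\boldsymbol\Delta)^2\ge\frac12\|\boldsymbol\Delta\|^2$. The function $f=\sum_iu_i1_{A_i}$ has
$$\Delta(f)^2=\Omega(aw/L),\qquad\sigma_f^2\le4as=O(ad^{1/3}/w).$$
Since also $a_0/3\le|\Delta(f)|\le\sqrt d$, it is an $O(d^{1/3}L)$-witness. □

### 2.5 Calculating a rectangle

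Like [Auer, 2000], we move each threshold outward until its slab appears to contain few positive instances. A direct application would require accuracy proportional to $1/d$ for every slab. To avoid this, we share each instance equally among the slabs that contain it, and repeat the step. The analysis uses the harmonic potential of [Rosenthal, 1973].

**Lemma 2.7** *Given a $K$-witness $f$ with $K\ge1$, we can calculate a good rectangle from batches of total size $O(KdL^2)$.*

**Proof.** Let $\beta=\eta w/(4qr\theta)$, so that $\eta/(8r)\le\beta\le1/4$. Guess a power of two $\alpha\in[\beta/16,\beta/8]$. Guess $\hat\lambda$ with $|\hat\lambda/\lambda-1|\le\alpha/(2d)$, where $\lambda$ is as in (4). By (6) and the definition of a witness, polynomially many values suffice.

*A test.* For $g:X\to[0,1]$ consider the statistic
$$(1-\alpha)g(x^1)-\hat\lambda Z(f,g).$$
By Lemma 2.3, its mean is within $\alpha/(2d)$ of $D^+g-\alpha Pg$, and its second moment is at most
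$$\Big(2+\frac{240K}{r^2\kappa^2w^2}\Big)Pg .$$
We have $\alpha=\Omega(\eta/r)$ and $\alpha r\kappa w=\Theta(\eta\theta)=\Omega(\eta/r)$. So the second moment is $O(K\alpha^2r^2/\eta^2)\,Pg$. By Lemma 2.4, a batch of size $O(Kd)$ estimates the mean within
$$\alpha\sqrt{Pg/d}\le\frac\alpha2\Big(Pg+\frac1d\Big).$$
*Accept* $g$ if the estimate is at most $\alpha/d$. Then every $g$ with $D^+g=0$ is accepted, and every accepted $g$ satisfies
$$D^+g\le2\alpha\,(Pg+1/d).\tag{10}$$

*The rounds.* We maintain one slab $S_i\supseteq T_i$ for each coordinate, starting with the least threshold. Let $\nu(x)$ be the number of current slabs that contain $x$. In each round we take a fresh batch. For each $i$, we test the functions $1_{S_{i,t}}/\nu$ for all thresholds $t$ at or above the current one, where $0/0=0$. The least accepted threshold defines the new slab $S_i'$. The function belonging to $T_i$ is accepted, so the threshold never passes that of $T_i$.

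Let $\nu'$ count the new slabs. The $d$ chosen functions sum to $\nu'/\nu\le1$, so (10) gives $D^+(\nu'/\nu)\le4\alpha$. Let $H(j)=1+\frac12+\dots+\frac1j$ with $H(0)=0$, and let $\Phi=D^+(H(\nu))$. Since $H(\nu)-H(\nu')\ge1_{\{\nu>0\}}-\nu'/\nu$, we get
$$\Phi-\Phi'\ge D^+\{\nu>0\}-4\alpha .$$
Moreover $D^+\{\nu>0\}\le\Phi\le H(d)\,D^+\{\nu>0\}$. As long as $D^+\{\nu>0\}>8\alpha$, a round therefore multiplies $\Phi$ by at most $1-1/(2H(d))$. The slabs only shrink, so after $O(L^2)$ rounds we have $D^+\{\nu>0\}\le8\alpha\le\beta$.

*The output.* If a positive bag misses $h_0=\{\nu=0\}$, then all its positive instances lie in $\{\nu>0\}$. Since $r\mu\beta/p\le\eta/(4q)\le1$, and $e^y-1\le2y$ on $[0,1]$,
$$\mathrm{fn}(h_0)\le\frac{(p+\mu\beta)^r-p^r}{1-q}\le\frac{2qr\theta\beta}p\le\frac\eta2 .$$
Let $\hat b_i$ be the grid value preceding the final threshold in coordinate $i$, and output $h=\{x:x_i\le\hat b_i\text{ for all }i\}$. Then $h\subseteq C$, so $\mathrm{fp}(h)=0$. The set $h_0\setminus h$ is covered by $d$ gaps, so $\mathrm{fn}(h)\le\eta/2+\eta/8$. □

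### 2.6 Computational issues, proofs of Theorems 1.3 and 1.4

Each step of the algorithm is assigned its own batch, which all runs share. Guessing therefore costs time but no additional bags. A run makes a constant number of guesses, so there are polynomially many runs. A run is abandoned if one of its steps is undefined.

The right guesses depend only on $D$, $C$ and earlier batches. Thus, in the right run, the functions tested on a batch are fixed before that batch is drawn. This run makes polynomially many estimates, and the factor $L$ in the definition of a batch lets all of them succeed with probability $1-\delta/2$.

**Proof of Theorem 1.3.** Apply Lemma 2.5, guess which of its two cases holds, and apply Lemma 2.6 if necessary. Then apply Lemma 2.7 with $K=O(d^{1/3}L)$. The batches have total size $O(d^{4/3}L^3)$, which amounts to $O(d^{4/3}r^2L^4/\epsilon^2)$ bags.

The outputs of all runs, together with $\mathbf R^d$, form a list of polynomial length that contains a good rectangle. Lemma 2.2 applies to this list with $v=O(L)$ and confidence $\delta/2$. It needs $O(L^2/\epsilon)$ further bags and polynomial time. □

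**Proof of Theorem 1.4.** Part (b) is Lemma 2.2 with $\mathcal H=\mathcal C$ and $h^*=C$.

For part (a), note that $D\le2P$ by (1), so every $h$ with $P(h\triangle C)\le\eta/(2r)$ is good. We simulate the statistical query learner for the distribution $P$ and this accuracy. Let $\tau$ be its tolerance. For a query $\psi:X\times\{+,-\}\to[0,1]$ put $g=\psi(\cdot,+)-\psi(\cdot,-)$. The exact answer is
$$P\psi(\cdot,-)+\theta Pg-\theta\Delta(g).$$

Guess $\theta$ within $\tau/4$. In a first simulation, estimate the first two terms with a further error of at most $\tau/4$, and omit the third. (Answers that ignore the labels are used similarly by [Blum et al., 1994].) If all queries have $|\Delta(g)|\le\tau/2$, then all answers are valid and the output is good.

Otherwise guess a query whose function $f$ has $|\Delta(f)|>\tau/2$. For every $g$ we then have $\theta\Delta(g)=\theta\lambda\,\mathbf EZ(f,g)$, where $|\theta\lambda|\le2r^2/(\eta\tau)$ by (6), and $|Z(f,g)|\le2$. Guess $\theta\lambda$ within $\tau/8$. Polynomially many fresh bags per query now give the third term within $\tau/2$. So a second simulation receives valid answers and outputs a good hypothesis.

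We stop every simulation at the time bound of the learner, and apply Lemma 2.2 to the outputs together with $X$. □

## 3 A lower bound for statistical queries

We construct many targets for which single instances of positive bags have exactly the same distribution. We then use the pairwise correlation method of [Feldman et al., 2017].

Assume the conditions of Theorem 1.5. Put $q=17\epsilon\le1/2$, $\mu=1-q^{1/r}$, $\theta=\mu/(1-q)$ and $k=\lfloor\sqrt d\rfloor$. Then $1/r\le\theta\le2\ell/r\le1/2$. Let $U$ be the product distribution on $\{0,1\}^d$ in which each coordinate is $0$ with probability $\theta^{1/k}$. For each set $S$ of $k$ coordinates let
$$C_S=\{x:x_i=0\text{ for all }i\in S\},\qquad D_S=\mu\,U(\cdot\mid C_S)+(1-\mu)\,U(\cdot\mid X\setminus C_S).$$
On $X=\{0,1\}^d$ the set $C_S$ is a rectangle. Since $U(C_S)=\theta$, we have $P=U$ for every $S$. Let $Q_S$ be the distribution of the positive bags, and let $\Lambda_S=dQ_S/dU^r-1$. Inner products are taken under $U^r$.

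**Lemma 3.1** *We always have $\langle\Lambda_S,\Lambda_{S'}\rangle\le2$. If $|S\cap S'|\le t$, then $\langle\Lambda_S,\Lambda_{S'}\rangle\le1/(4n)$.*

**Proof.** By (2), $\|\Lambda_S\|^2\le e-1$, which gives the first claim.

Let $i=|S\cap S'|\le t$. Then $U(C_S\cap C_{S'})=\theta^{2-i/k}$, so the functions of Lemma 2.1 satisfy
$$0\le y:=r\,U(\phi_S\phi_{S'})=\frac{r\theta^2}{(1-\theta)^2}\big(\theta^{-i/k}-1\big)\le\frac{32\,\ell^2\,t\ln r}{rk}\le1 .$$
Terms of (2) with different sets $J$ are orthogonal. Since $c_1=0$ and $|c_j|\le2q$ for $j\ge2$,
$$\langle\Lambda_S,\Lambda_{S'}\rangle=\sum_{j\ge2}\binom rjc_j^2\Big(\frac yr\Big)^j\le4q^2y^2=O\Big(\frac{\epsilon^2t^2\ell^4\ln^2r}{dr^2}\Big).$$
This is at most $1/(4n)$ if $c$ is small enough. □

Let $\psi$ have variance $\sigma^2$ under $U^r$. Say that $\psi$ *detects* $S$ if $|Q_S\psi-U^r\psi|>\sigma/\sqrt{2n}$.

**Lemma 3.2** *A function $\psi$ detects at most a fraction $16n2^{-t}$ of the sets $S$.*

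**Proof.** If $\sigma=0$ it detects none, so let $\sigma>0$. For fixed $S$ and random $S'$, the probability of $|S\cap S'|>t$ is at most
$$\binom k{t+1}\Big(\frac kd\Big)^{t+1}\le\frac1{(t+1)!}\le2^{-t}.$$
Suppose that a fraction $\gamma>0$ of the sets are detected with a deviation of a given sign. Let $\bar\Lambda$ be the average of their $\Lambda_S$. The Cauchy–Schwarz inequality and Lemma 3.1 give
$$\frac1{2n}\le\|\bar\Lambda\|^2\le\frac1{4n}+\frac{2\cdot2^{-t}}\gamma .$$
Hence $\gamma\le8n2^{-t}$ for each of the two signs. □

**Proof of Theorem 1.5.** Suppose that the learner makes at most $T$ queries. Fix its random bits and answer each query $\psi$ by $U^r\psi$. This determines the queries and a hypothesis $h$, independently of $S$. Let $\psi_h$ indicate that a bag misses $h$. By Lemma 3.2, all but a fraction $16n(T+1)2^{-t}$ of the sets $S$ are detected neither by a query nor by $\psi_h$. We show that the learner fails for every such $S$.

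First, the answers are valid. Let $a=Q_S\psi$, $a'=U^r\psi$ and $\xi=|a-a'|$. Then
$$\xi^2\le\frac{a'(1-a')}{2n}\le\frac{a(1-a)+\xi}{2n},$$
which implies $\xi\le\max\{1/n,\sqrt{a(1-a)/n}\}$.

Second, suppose that $h$ has error at most $\epsilon$. Then $Q_S\psi_h\le\epsilon/(1-q)\le2\epsilon$. The bags that miss both $h$ and $C_S$ have $D_S^r$-probability at least $q-\epsilon$, so by (1),
$$U^r\psi_h\ge(1-1/r)^r(q-\epsilon)\ge4\epsilon .$$
The two means thus differ by at least $\frac12U^r\psi_h\ge\sqrt{\epsilon\,U^r\psi_h}$. The variance of $\psi_h$ is at most $U^r\psi_h$, and $n\ge1/\epsilon$. So $\psi_h$ detects $S$, a contradiction.

Averaging over the random bits gives $16n(T+1)2^{-t}\ge1/2$. □

## 4 Conclusion and open problems

For $r\ge2$, negative bags are not needed to learn rectangles, or any other statistical query class, in polynomial time. The correlation within positive bags replaces them. For statistical query algorithms, relying on this correlation forces a sample size quadratic in $r$.

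Two gaps remain. Our bounds agree in the exponents of $r$ and $\epsilon$, but leave the exponent of $d$ between $1$ and $4/3$. Also, Theorem 1.5 concerns statistical query algorithms only. We do not know whether a standard hardness assumption gives the same bound for all polynomial-time algorithms.
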